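# Matching Berry–Esseen Bounds and a Necessary and Sufficient Condition for the Design-Based CLT for Local Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Schochet (2024) proved a finite-population central limit theorem (CLT) for the covariate-adjusted estimator of the local average treatment effect (LATE), with a fixed number of covariates and a complier share bounded away from zero. We determine the order of the error in this normal approximation. For any covariates, assignment rate and complier share, we bound the Kolmogorov distance above and below by the same explicit quantity, up to absolute constants and a Lindeberg-type term. We also show that, when the number of compliers grows, three of the five regularity conditions of the earlier theorem can be replaced by one that is necessary and sufficient. A residual-based confidence interval has a coverage guarantee that is second order in instrument weakness. After reweighting, it covers the LATE with up to about one covariate for every three individuals. The matching bounds extend to blocked and clustered trials.

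## 1. Introduction

Design-based analysis of a randomized controlled trial (RCT) holds the potential outcomes fixed and treats random assignment as the only source of uncertainty. Under noncompliance, a standard target is the LATE (Angrist et al., 1996), and the standard estimator is two-stage least squares (2SLS) with baseline covariates. Schochet (2024, Theorem 1) proved that this estimator is asymptotically normal. His theorem assumes a fixed number of covariates, a positive limiting complier share, Lindeberg conditions on residuals and covariates, and convergent second moments.

These conditions are sufficient only. They do not say how accurate the approximation is, or when it breaks down. Both questions matter in encouragement designs, where compliers can be rare and covariates numerous.

In this article, we answer both questions for the same estimator. Theorem 1 gives matching upper and lower bounds on the approximation error in each finite population, for every centering and scaling. Theorem 2 identifies the exact condition for Schochet's CLT: the residual sum of squares from regressing the always-taker indicator on the covariates must be of smaller order than the squared number of compliers. Theorem 3 gives a finite-sample coverage bound for a feasible interval.

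Section 2 reviews earlier work. Section 3 treats the non-clustered RCT, and Section 4 treats blocked and clustered designs. Section 5 gives examples in which the bounds are attained, and Section 6 concludes. Proofs are in the appendix.

## 2. Related literature

Apart from Schochet (2024), the closest results are the finite-population CLTs of Hong et al. (2020), Ren (2024) and Zhong et al. (2024). Kakehi et al. (2026) extend such results to GMM, and Kakehi (2026) allows high-dimensional predictors through a cross-fitted estimator. These CLTs assume strong identification and a final adjustment of fixed dimension. We are not aware of earlier design-based lower bounds or necessary conditions for normality of the LATE estimator.

Li and Ding (2017), Kang et al. (2018) and Aronow et al. (2024) obtain confidence sets by inverting tests. The sets of Aronow et al. are valid at any instrument strength with a fixed number of covariates. They remain the appropriate tool when our results show that the estimator is not approximately normal.

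For the average treatment effect, Lei and Ding (2021) and Lu et al. (2025) allow growing numbers of covariates and identify a leverage bias. Lu et al. write their estimator as a quadratic polynomial in the assignments, as we do for both parts of a ratio. Shi and Ding (2022) and Tian et al. (2025) give design-based Berry–Esseen bounds built on linear permutation statistics.

In sampling models, the two weak-instrument terms in our bound are familiar from expansions under Gaussian errors (Anderson and Sawa, 1973). Staiger and Stock (1997) derive Gaussian ratio limits, and Xia et al. (2024) give non-asymptotic error bounds. Our leverage threshold of 1/2 also appears in Cattaneo et al. (2018). Controlling the diagonal of a residual matrix to remove bias is a jackknife idea (Chao et al., 2023).

Our proofs linearize the ratio as in Fieller (1932) and use the exchangeable-pair argument of Shao and Zhang (2019) and Zhang (2022). Nonlinear remainders are handled in the spirit of Chen and Shao (2007). Lower bounds that hold up to a negligibility term go back to Hall and Barbour (1984).

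## 3. Design-based framework for the non-clustered RCT

There are $n\ge4$ individuals, of whom $n^1=np$ are assigned to treatment and $n^0=n-n^1$ to control, with $0<p<1$. Let $T$ be the assignment vector, $\xi=T-ET$, and $v=p(1-p)$.

*(C1): SUTVA.* Person $i$ has fixed receipt indicators $D_i(t)\in\{0,1\}$ and outcomes $Y_i(t)$, indexed by his or her own assignment $t$. We observe $d_i=D_i(T_i)$ and $y_i=Y_i(T_i)$.

*(C2): Complete randomization.* All assignments with $n^1$ treated persons are equally likely.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. For a random variable, $\|F\|_2=(EF^2)^{1/2}$. Constants $C$ are absolute unless stated otherwise.

### 3.1. Estimands and identification

*(C3): Monotonicity.* $D_i(1)\ge D_i(0)$ for all $i$.

*(C4): Exclusion restriction.* If $D_i(1)=D_i(0)$, then $Y_i(1)=Y_i(0)$.

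*(C5): Presence of compliers.* The set $\mathcal C=\{i:D_i(1)>D_i(0)\}$ is nonempty.

Let $n_{10}$, $n_{11}$ and $n_{00}$ count the compliers, always-takers and never-takers. With $\tau_i=Y_i(1)-Y_i(0)$, the LATE is $\tau=n_{10}^{-1}\sum_{i\in\mathcal C}\tau_i$.

### 3.2. Estimators

Let $X$ be a matrix of full column rank containing an intercept and $V$ covariates. We allow fixed regression weights $w_i\in[1,2]$. Let $H$ be the orthogonal projection onto the column space of $\operatorname{diag}(w)^{1/2}X$, and put
$$M_{ij}=\sqrt{w_iw_j}\,(I-H)_{ij},\qquad h_i=H_{ii},\qquad m_i=M_{ii}=w_i(1-h_i).$$
Then $MX=0$ and $\|M\|\le2$. The 2SLS estimator is
$$\hat\tau=\frac{\xi'My}{\xi'Md},\tag{1}$$
with $\hat\tau=\infty$ if the denominator vanishes. For $w_i\equiv1$, the Frisch–Waugh–Lovell theorem shows that (1) is the estimator in Schochet's equation (12).

Call any nontrivial linear combination $a$ of $y$ and $d$ a *response*. It satisfies $a=Ea+\xi\circ\delta$, where $\delta_i$ is the effect of assignment on $a_i$. This effect is zero outside $\mathcal C$. Define
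$$N[a]=\xi'Ma=\xi'M\,Ea+\xi'M\operatorname{diag}(\delta)\xi,\qquad K[a]=\|M\,Ea\|_\infty+\|\delta\|_\infty.\tag{2}$$
We write $N_\beta,K_\beta$ when $a=y-\beta d$, and $N_D,K_D$ when $a=d$. Since $E\xi\xi'=\frac{nv}{n-1}(I-\mathbf 1\mathbf 1'/n)$,
$$EN[a]=\frac{nv}{n-1}\sum_i m_i\delta_i.\tag{3}$$
Thus $EN_\theta=0$ for the leverage-weighted complier effect
$$\theta=\frac{\sum_{i\in\mathcal C}m_i\tau_i}{\sum_{i\in\mathcal C}m_i}.\tag{4}$$

### 3.3. Normal approximation results

Put $\mu=EN_D$ and $\omega=\operatorname{sd}(N_\theta)$, and define
$$\sigma=\frac\omega\mu,\qquad \kappa=\frac{\operatorname{sd}(N_D)}{\mu},\qquad \rho=\operatorname{Corr}(N_\theta,N_D),\qquad \varepsilon=\sup_a\frac{K[a]}{\|N[a]\|_2}.\tag{5}$$
The supremum is over responses, and $\rho=0$ if $\kappa=0$. Here $\kappa$ measures instrument weakness, $\rho$ measures endogeneity, and $\varepsilon$ measures the largest contribution of one person.

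For a center $\beta$ and a scale $s>0$, let
$$\Delta(\beta,s)=\sup_x\left|P\left(\frac{\hat\tau-\beta}{s}\le x\right)-\Phi(x)\right|,$$
$$\Lambda(\beta,s)=\min\left\{1,\ \frac{|\theta-\beta|}{s}+\left|\frac\sigma s-1\right|+|\rho|\kappa+\kappa^2\right\}.$$
Our main result is proved in Appendix A.

**Theorem 1.** There is an absolute constant $C$ such that, whenever (C1)–(C5) hold and $\mu,\omega>0$,
$$C^{-1}\Lambda(\beta,s)-\varepsilon\ \le\ \Delta(\beta,s)\ \le\ C\{\Lambda(\beta,s)+\varepsilon\}$$
for all $\beta$ and all $s>0$.

**Corollary 1.** Along any sequence of such populations with $\varepsilon\to0$, we have $(\hat\tau-\beta)/s\xrightarrow{d}N(0,1)$ if and only if $\kappa\to0$, $(\theta-\beta)/s\to0$ and $\sigma/s\to1$. In particular, some normalization gives a standard normal limit if and only if $\kappa\to0$.

*Remark 1.* The constant does not depend on $n$, $p$, $V$, the leverages or the complier share.

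*Remark 2.* If $\kappa\le1$, then
$$\varepsilon\le 2K_\theta/\omega+K_D/\mu.\tag{6}$$
Indeed, for $a=\alpha_1(y-\theta d)+\alpha_2d$ we have $|\alpha_2|\mu\le\|N[a]\|_2$ and $|\alpha_1|\omega\le\operatorname{sd}(N[a])+|\alpha_2|\kappa\mu\le2\|N[a]\|_2$. With bounded residuals and effects, and with $\omega^2$ and $\mu$ of order $n$, (6) gives $\varepsilon=O(n^{-1/2})$.

We next turn to Schochet's normalization. Take $w_i\equiv1$, and let $\delta$ be the effect vector of $y-\tau d$. In our notation, his linearized residuals and their mean difference are
$$R(t)=\frac n{n_{10}}\{M\,E(y-\tau d)+(t-p)\delta\},\qquad \bar Q=\frac1{n^1}\sum_{T_i=1}R_i(1)-\frac1{n^0}\sum_{T_i=0}R_i(0).$$
Let $s_Q^2=\operatorname{Var}(\bar Q)$. His theorem gives $(\hat\tau-\tau)/s_Q\xrightarrow{d}N(0,1)$ for fixed $V$ under five further conditions:

- (C6) $\max_i|R_i(t)|/(n^ts_Q)\to0$ for $t=0,1$.
- (C7) $p$ has a limit in $(0,1)$.
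- (C8) The stratum shares converge, with the complier share tending to a limit in $(0,1)$.
- (C9) Each covariate satisfies a Lindeberg condition.
- (C10) Second moments converge.

Let $h_{\mathcal C}=\sum_{i\in\mathcal C}h_i\le V+1$, and put
$$\varepsilon_0=(1+h_{\mathcal C})\frac{\max_{i,t}|R_i(t)|}{ns_Q}+\frac{h_{\mathcal C}}{n_{10}}+\frac1{\sqrt{n_{10}}},\qquad \kappa_0=\frac{\|MD(0)\|}{n_{10}}.$$

**Theorem 2.** Assume (C1)–(C5), $w_i\equiv1$, $s_Q>0$ and $v\ge v_0>0$.

(a) $\Delta(\tau,s_Q)\le C(\varepsilon_0+\kappa_0)$, where $C$ depends only on $v_0$.

(b) Along any sequence with $\varepsilon_0\to0$,
$$\frac{\hat\tau-\tau}{\sqrt{\operatorname{Var}(\bar Q)}}\xrightarrow{d}N(0,1)\quad\Longleftrightarrow\quad \|MD(0)\|^2=o(n_{10}^2).\tag{7}$$

*Remark 3.* For fixed $V$, conditions (C6), (C7) and $n_{10}\to\infty$ imply $\varepsilon_0\to0$. Condition (C8) implies $n_{10}\to\infty$ and $\kappa_0\to0$. So Theorem 2 contains Schochet's CLT and shows that (C9) and (C10) are not needed for it. Unlike Corollary 1, part (b) needs no Lindeberg condition on the first stage.

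*Remark 4.* We always have $\|MD(0)\|^2\le n_{11}(n-n_{11})/n$, with equality when $V=0$. Hence, given $\varepsilon_0\to0$, the condition
$$\min(n_{11},n_{00})=o(n_{10}^2)$$
is sufficient for any covariates, and necessary when there are none. Under one-sided noncompliance it holds automatically, so the number of compliers may grow arbitrarily slowly.

### 3.4. Variance estimation

For a response $a$, let $\Omega[a]=\sum_i\xi_i^2(Ma)_i^2$. We estimate $\sigma^2$ by
$$\hat\sigma^2=\Omega[y-\hat\tau d]/N_D^2.\tag{8}$$
For $w_i\equiv1$, this equals
$$\frac{1}{\hat\pi^2(1-R_T^2)^2}\left\{\frac{RSS(1)}{(n^1)^2}+\frac{RSS(0)}{(n^0)^2}\right\}.$$
Here $\hat\pi$ is the first-stage coefficient, $RSS(t)$ is the 2SLS residual sum of squares in group $t$, and $R_T^2$ is the $R^2$ from regressing $T$ on $X$. Thus (8) differs from Schochet's estimator only in its degrees-of-freedom correction.

**Theorem 3.** In the setting of Theorem 1, suppose that $h_i\le1/2$ for every complier. Let $0<\alpha<1$ and $z=\Phi^{-1}(1-\alpha/2)$. Then
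$$P\big(N_D\neq0,\ |\hat\tau-\theta|\le z\hat\sigma\big)\ge1-\alpha-C_\alpha(\varepsilon+\kappa^2),$$
where $C_\alpha$ depends only on $\alpha$. If complier effects are constant and $\varepsilon+\kappa\to0$, then $\hat\sigma/\sigma\xrightarrow{p}1$.

The term $|\rho|\kappa$ is absent because it cancels between the two tails. A suitable choice of weights also removes the gap between $\theta$ and the LATE.

**Corollary 2.** If all unweighted leverages are at most $1/3$, there are weights in $[1,2]$, depending only on $X$, for which $m_i=1$ and $h_i\le1/2$ for all $i$. With these weights, Theorems 1 and 3 hold with $\theta=\tau$.

*Remark 5.* Corollary 2 allows $V+1$ as large as $n/3$. If $v\ge v_0$, then $\mu\asymp n_{10}$, while $K_D$ and $\operatorname{sd}(N_D)$ are $O(\sqrt n)$ (see Lemma B.1). By (6), the conditions $K_\tau/\omega\to0$ and $n_{10}/\sqrt n\to\infty$ then give both a CLT and an asymptotically valid interval for $\tau$.

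## 4. Extensions to blocked and clustered designs

### 4.1. Blocked RCTs

Suppose that complete randomization is carried out independently in blocks of sizes $n_b\ge2$, at rates $0<p_b<1$. Include the block indicators in $X$, and allow any positive weights. Define $\hat\tau$ and $N[a]$ by (1) and (2), with $\xi=T-ET$, and now take
$$K[a]=\|M\,Ea\|_\infty+\|M\operatorname{diag}(\delta)\|.$$
In (4), replace $m_i$ by $m_in_bp_b(1-p_b)/(n_b-1)$ for person $i$ in block $b$.

**Theorem 4.** With these definitions, Theorem 1 and Corollary 1 hold for blocked RCTs, with an absolute constant.

Schochet's blocked CLT requires a fixed number of growing blocks. Theorem 4 covers matched pairs, any mixture of block sizes, and blocks with no compliers. With $w_i=1/\{p_b(1-p_b)\}$ and no other covariates, $\theta=\tau$.

### 4.2. Clustered RCTs

Now suppose that clusters are randomized, in one block or several. Assume (C1) and (C3)–(C5) with $t$ denoting the assignment of the person's cluster. Take $X$ and the weights as in Section 4.1.

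Let $\Pi$ be the person-by-cluster membership matrix, and let $\xi$ be the centered vector of cluster assignments, with covariance matrix $\Sigma$. Put
$$N[a]=\xi'\Pi'Ma,\qquad K[a]=\|\Pi'M\,Ea\|_\infty+\|\Pi'M\operatorname{diag}(\delta)\Pi\|.$$
The individual-level 2SLS estimator is $N[y]/N[d]$. In (4), replace $m_i$ by $(\Pi\Sigma\Pi'M)_{ii}$. We do not require these numbers to be individually positive.

**Theorem 5.** With these definitions, Theorem 1 and Corollary 1 hold for clustered RCTs with $\mu,\omega>0$, with an absolute constant.

## 5. Examples

In the first two examples, $w_i\equiv1$, $p=1/2$, and $n$ is a multiple of 4.

### 5.1. Rare compliers

Take no covariates, zero treatment effects, and $n_{11},n_{00}\ge n/4$. Let the outcomes be $\pm1$ in equal numbers within each stratum. Then $\theta=\tau$, $\sigma=s_Q$ and $\rho=0$. Also, $\operatorname{Var}N[\alpha_1y+\alpha_2d]\asymp n(\alpha_1^2+\alpha_2^2)$. Hence $\varepsilon\asymp n^{-1/2}$ and $\kappa\asymp\sqrt n/n_{10}$.

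If the complier share is of order $n^{-\gamma}$, Theorem 1 gives the exact rate
$$\Delta(\tau,s_Q)\asymp n^{2\gamma-1},\qquad 1/4<\gamma\le1/2.$$
Adding 1 to the outcomes of the always-takers makes $\rho$ bounded away from zero and keeps $\varepsilon\asymp n^{-1/2}$. The rate becomes $n^{\gamma-1/2}$ for $0<\gamma\le1/2$.

In the first population with $\gamma=0$, we have $\Lambda\asymp1/n$. However, $P(\hat\tau=0)\asymp n^{-1/2}$ by the hypergeometric formula. So $\varepsilon$ cannot be dropped from the upper bound.

### 5.2. Many covariates

Let half the population be never-takers, with outcomes $\pm1$ in equal numbers. Let the other half be compliers, with $Y_i(0)=0$ and effects $\pm1$ in equal numbers. Use as covariates the indicators of $V\le n/8$ compliers whose effect is $+1$.

Then $\tau=0$, $\theta=-V/(n/2-V)$, $s_Q\asymp n^{-1/2}$ and $\varepsilon=O(n^{-1/2})$. Therefore
$$\Delta(\tau,s_Q)\ge C^{-1}\min(1,V/\sqrt n)-Cn^{-1/2}.$$
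For large $V$, this matches the upper bound $C(V+1)/\sqrt n$ from Theorem 2.

Covariates can also invalidate the scale. In any population with constant effects and unit weights, $\sigma/s_Q=(1-1/n)/(1-h_{\mathcal C}/n_{10})$. So when $\varepsilon\to0$, the scale $s_Q$ is correct only if $h_{\mathcal C}/n_{10}\to0$.

## 6. Conclusions

Up to the contribution of a single person, the normal approximation error of the LATE estimator is determined by its centering error, its scale error and $|\rho|\kappa+\kappa^2$. For the conventional normalization, (7) is the exact requirement on instrument strength.

Our constants are not explicit, and the one in the lower bound comes from a compactness argument. Since $\varepsilon$ is defined through maxima, it may be loose for heavy-tailed outcomes. We have not treated variance estimation for blocked or clustered designs.

## Appendix: Theorem Proofs

### A. Proof of Theorem 1

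We work under a general blocked design, so that the argument also covers Section 4. Let $\mathsf P$ be the projection that removes block means, so that $\mathsf P\xi=\xi$.

#### A.1. Swaps

The letters $e,f$ denote unordered pairs of units in a common block. For a pair in block $b$, put $\lambda_e=1/n_b$. Let $T^e$ be $T$ with the two entries in $e$ exchanged, and let $\eta_e=T^e-T$. For functions of $T$, define $\nabla_eF=F(T^e)-F(T)$ and
$$LF=\sum_e\lambda_e\nabla_eF,\qquad \Gamma(F,G)=\tfrac12\sum_e\lambda_e\nabla_eF\,\nabla_eG,\qquad \Gamma(F)=\Gamma(F,F).$$
We have
$$E[G(-LF)]=E\Gamma(F,G),\qquad \operatorname{Var}F\le E\Gamma(F).\tag{A.1}$$
The identity holds because $(T,T^e)$ is exchangeable. For the inequality, the eigenvalues of $-L$ in one block are $k(n_b-k+1)/n_b$ for $0\le k\le\min(n_b^1,n_b^0)$, with $k=0$ only for constants (Diaconis and Shahshahani, 1987). Eigenvalues add across blocks, so all nonzero eigenvalues are at least 1. Since $L\xi=-\xi$, equality holds for affine $F$.

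The identity $\sum_{\{i,j\}}\lambda_{\{i,j\}}(u_i-u_j)^2=\|\mathsf Pu\|^2$ and duality give
$$\sum_e\lambda_e(\eta_e'u)^2\le\|u\|^2,\qquad \Big\|\sum_e\lambda_ec_e\eta_e\Big\|^2\le\sum_e\lambda_ec_e^2.\tag{A.2}$$

If $EF=0$, exchangeability gives $E\Gamma(F^2)\le4E[F^2\Gamma(F)]$. By (A.1), $EF^4\le4E[F^2\Gamma(F)]+EF^2\,E\Gamma(F)$. The Cauchy–Schwarz inequality then yields
$$EF^4\le25E[\Gamma(F)^2].\tag{A.3}$$

**Lemma A.1.** Let $\mathcal I$ consist of one or two units in a block. Let $F=c+u'\xi$, where $c$ and $u$ depend only on $T_{\mathcal I}$ and $|c|+\|u\|\le K$. Then $E[F^4\mid T_{\mathcal I}]\le CK^2E[F^2\mid T_{\mathcal I}]$.

*Proof.* Given $T_{\mathcal I}$, the other units follow a blocked design. The other entries of $\xi$ in the block of $\mathcal I$ have equal conditional means, summing to $-\sum_{i\in\mathcal I}\xi_i$. Hence $\|E[\xi\mid T_{\mathcal I}]\|^2\le6$, and the conditional mean of $F$ is $O(K)$.

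In the conditional design, the centered part $F_0$ satisfies $\Gamma(F_0)\le K^2$ by (A.2), and $E\Gamma(F_0)=EF_0^2$. So (A.3) gives $EF_0^4\le25K^2EF_0^2$. Combining the two parts proves the lemma. ∎

#### A.2. Quadratic polynomials

Say that $F$ has *size at most $K$* if $F=c+\ell'\xi+\xi'B\xi$, with $B$ symmetric and $\|\ell\|_\infty+\|B\|\le K$.

**Lemma A.2.** For such $F$, there is an $F^*$ of size at most $CK$ with $-LF^*=F-EF$. Moreover, $E\Gamma(F)\le2\operatorname{Var}F$ and $E\Gamma(F^*)\le\operatorname{Var}F$.

*Proof.* Put $g_i=(\mathsf PB\mathsf P)_{ii}$. In a block of size $k$ where these numbers have mean $\bar g$, set
$$\zeta_i=\frac k{k-2}(g_i-\bar g)+\frac k{k-1}\bar g.$$
If $k=2$, then $g_i=\bar g$, and we omit the first term. We have $|\zeta_i|\le8K$ and
$$(\mathsf P\operatorname{diag}(\zeta)\mathsf P)_{ii}=(1-2/k)\zeta_i+\bar\zeta/k=g_i.$$
So $A=\mathsf P(B-\operatorname{diag}\zeta)\mathsf P$ has zero diagonal, zero row sums within each block, and norm at most $9K$. With $p_i=ET_i$, we have $\xi_i^2=p_i(1-p_i)+(1-2p_i)\xi_i$. Therefore
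$$F=\text{constant}+\tilde\ell'\xi+\xi'A\xi,\qquad \tilde\ell_i=\ell_i+(1-2p_i)\zeta_i.\tag{A.4}$$

For $i,j$ in different blocks, $-L(\xi_i\xi_j)=2\xi_i\xi_j$. For distinct $i,j$ in a block of size $k$,
$$-L(\xi_i\xi_j)=2(1-1/k)\xi_i\xi_j+(\xi_i^2+\xi_j^2)/k.$$
The last term vanishes when summed against $A_{ij}$ over the block. Thus the nonconstant part of (A.4) is a sum of eigenfunctions of $-L$, with eigenvalues $1$, $2$ and $2(1-1/n_b)$. All of these lie in $[1,2]$.

Dividing each part by its eigenvalue gives $F^*=\tilde\ell'\xi+\xi'B^*\xi$, where
$$B^*=\tfrac12A+\bigoplus_b\frac{A_{bb}}{2(n_b-1)},\qquad \|B^*\|\le\|A\|.$$
The two inequalities follow from the range of the eigenvalues. ∎

Put $z_e=(\nabla_eF,\nabla_eF^*)$. By Lemma A.2, $\sum_e\lambda_eE\|z_e\|^2\le6\operatorname{Var}F$.

**Lemma A.3.** Let $\psi(x_1,x_2)$ be $x_1^2$, $x_1x_2$ or $x_1(x_1^2+x_2^2)^{1/2}$. Then $S=\sum_e\lambda_e\psi(z_e)$ satisfies $\operatorname{Var}S\le CK^2\operatorname{Var}F$.

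*Proof.* Each $\psi$ is positively homogeneous of degree two and smooth away from zero. Hence its gradient $\dot\psi$ is Lipschitz and vanishes at zero. Since $\nabla_eF=\eta_e'\ell+\eta_e'B\eta_e+2\eta_e'B\xi$, and similarly for $F^*$, Lemma A.1 gives
$$E\|z_e\|^4\le CK^2E\|z_e\|^2.\tag{A.5}$$

Let $k_{ef}=(2\eta_e'B\eta_f,\,2\eta_e'B^*\eta_f)$. For disjoint $e$ and $f$, we have $\nabla_fz_e=k_{ef}$. Write
$$\nabla_fS=S_{1f}+S_{2f}+S_{3f},\qquad S_{1f}=\sum_e\lambda_e\dot\psi(z_e)\cdot k_{ef}.$$
Here $S_{2f}$ sums $\lambda_e\{\nabla_f\psi(z_e)-\dot\psi(z_e)\cdot k_{ef}\}$ over the pairs $e$ disjoint from $f$, and $S_{3f}$ sums it over the pairs that meet $f$.

*First term.* Using both parts of (A.2),
$$\sum_f\lambda_fS_{1f}^2\le CK^2\sum_e\lambda_e\|z_e\|^2.$$

*Second term.* Taylor's theorem gives $|S_{2f}|\le C\sum_{e\cap f=\emptyset}\lambda_e\|k_{ef}\|^2$, and this sum is at most $CK^2$ by (A.2). Given the assignments in $e$, the vector $z_e$ is affine in the other assignments. The swap rates of the conditional design are at least $\lambda_f$. So the equality case of (A.1) gives $\sum_{f\cap e=\emptyset}\lambda_fE\|k_{ef}\|^2\le2E\|z_e\|^2$. Hence
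$$\sum_f\lambda_fES_{2f}^2\le CK^2\sum_e\lambda_eE\|z_e\|^2.$$

*Third term.* The pairs that meet a given pair have total rate at most 2. Since $T^f$ has the law of $T$, Cauchy–Schwarz gives
$$\sum_f\lambda_fES_{3f}^2\le C\sum_e\lambda_eE\big(\|z_e\|^4+K^2\|z_e\|^2\big).$$

Now apply (A.5), add the three bounds, and use (A.1) for $S$. ∎

**Proposition A.4.** Let $F$ have mean 0, variance 1 and size at most $K$.

(a) $\operatorname{Var}\Gamma(F)\le CK^2$ and $EF^4\le C(1+K^2)$.

(b) $|P(F\le x)-\Phi(x)|\le CK/(1+|x|)$ for all $x$.

(c) For any function $R$ of $T$,
$$\sup_x|P(F+R\le x)-\Phi(x)|\le C\big\{K+|ER|+(E\Gamma(R))^{1/2}\big\}.$$

*Proof.* Part (a) follows from Lemmas A.2 and A.3 and from (A.3).

Let $g$ be the bounded solution of Stein's equation $g'(u)-ug(u)=1\{u\le x\}-\Phi(x)$. The functions $g$, $g'$ and $ug(u)$ are bounded by 1 in absolute value, and $ug(u)$ is increasing (Chen et al., 2011, Lemma 2.3). So $\chi(u)=ug(u)+1\{u>x\}$ is bounded and increasing, and its increments dominate those of $g'$. Consequently, for $W=F+R$,
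$$|\nabla_eg(W)-g'(W)\nabla_eW|\le\nabla_eW\,\nabla_e\chi(W).$$

By (A.1), $E[Fg(W)]=E\Gamma(F^*,g(W))$. This differs from $E[g'(W)\Gamma(F^*,W)]$ by at most
$$\tfrac12\sum_e\lambda_eE\big[\|z_e\|\nabla_eW\,\nabla_e\chi(W)\big]=-E\Big[\chi(W)\sum_e\lambda_e\|z_e\|\nabla_eW\Big].$$
The equality holds because $\|z_e\|\nabla_eW$ changes sign under the swap $e$. Therefore
$$|P(W\le x)-\Phi(x)|\le E|R|+E\big|g'(W)\{1-\Gamma(F^*,W)\}\big|+E\Big|\chi(W)\sum_e\lambda_e\|z_e\|\nabla_eW\Big|.\tag{A.6}$$

Both $1-\Gamma(F^*,F)$ and $\sum_e\lambda_e\|z_e\|\nabla_eF$ have mean zero. By Lemma A.3, both have $L^2$ norm at most $CK$. By Cauchy–Schwarz, the terms containing $\nabla_eR$ contribute at most $C(E\Gamma(R))^{1/2}$. Also $E|R|\le|ER|+(E\Gamma(R))^{1/2}$ by (A.1). This proves (c).

For $R=0$, the right side of (A.6) is at most $CK(\|g'(F)\|_2+\|\chi(F)\|_2)$. This proves (b) for $|x|\le2$. If $x\ge2$ and $u\le x/2$, the formula $g(u)=\sqrt{2\pi}e^{u^2/2}\Phi(u)\{1-\Phi(x)\}$ gives $|g'(u)|+|\chi(u)|\le C/x$. Since $P(F>x/2)\le4/x^2$, both norms are at most $C/x$. For $x\le-2$, apply this bound to $-F$ and take one-sided limits. ∎

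#### A.3. The upper bound

From here on we use only one property of the estimator: every linear combination $F$ of $N[y]$ and $N_D$ has size at most $2\varepsilon\|F\|_2$. This follows from (2), (5) and $\|M\|\le2$.

We may assume $\varepsilon,\kappa\le1$. Put
$$W=(\hat\tau-\theta)/\sigma,\qquad \gamma=|\rho|\kappa+\kappa^2,\qquad q(x)=1-2\rho\kappa x+\kappa^2x^2.$$
For $|x|\le1/(2\kappa)$, we have $1/4\le q(x)\le9/4$.

The polynomial $N_{\theta+\sigma x}$ has mean $-\omega x$ and variance $\omega^2q(x)$. After standardization, its size is at most $2\varepsilon(1+|x|/\sqrt{q(x)})$. Proposition A.4(b), applied at $x/\sqrt{q(x)}$, gives
$$\big|P(N_{\theta+\sigma x}\le0)-\Phi\big(x/\sqrt{q(x)}\big)\big|\le C\varepsilon.$$
The events $\{W\le x\}$ and $\{N_{\theta+\sigma x}\le0\}$ agree when $N_D>0$. By Proposition A.4(a) and Markov's inequality, $P(N_D\le0)\le C(\kappa^4+\kappa^2\varepsilon^2)$. Hence
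$$\big|P(W\le x)-\Phi\big(x/\sqrt{q(x)}\big)\big|\le C(\varepsilon+\kappa^4),\qquad |x|\le1/(2\kappa).\tag{A.7}$$

On this range,
$$\big|\Phi\big(x/\sqrt{q(x)}\big)-\Phi(x)\big|\le C|x|\,|q(x)-1|\,e^{-2x^2/9}\le C\gamma.$$
Outside it, use monotonicity and $1-\Phi(1/(2\kappa))\le4\kappa^2$. Thus $\Delta(\theta,\sigma)\le C(\varepsilon+\gamma)$.

Finally, $(\hat\tau-\beta)/s=\alpha_0+\alpha_1W$, where $\alpha_0=(\theta-\beta)/s$ and $\alpha_1=\sigma/s$. The upper bound follows because $\sup_x|\Phi(\alpha_0+\alpha_1x)-\Phi(x)|\le C(|\alpha_0|+|\alpha_1-1|)$.

#### A.4. The lower bound

Put $\nu=\Delta(\beta,s)+\varepsilon$. We must show that $\Lambda(\beta,s)\le C\nu$.

*Step 1: for each $\bar\kappa>0$ there is a $\nu_0>0$ such that $\nu\le\nu_0$ implies $\kappa\le\bar\kappa$.*

If not, there is a sequence of designs, populations and normalizations with $\nu\to0$ and $\kappa>\bar\kappa$. For the $k$th of these, choose $\beta^*$ with $E[N_{\beta^*}N_D]=0$, and put
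$$F_k=N_{\beta^*}/\|N_{\beta^*}\|_2,\qquad G_k=N_D/\|N_D\|_2.$$
The denominators are positive because $\mu,\omega>0$. The two polynomials are orthonormal in $L^2$, and their sizes tend to zero.

Pass to a subsequence along which their means converge, so that their covariance matrices converge too. By Proposition A.4(b) and the Cramér–Wold device, $(F_k,G_k)$ converges to a possibly degenerate Gaussian pair $(F,G)$. This pair is orthonormal, and $\operatorname{Var}G\ge\bar\kappa^2/(1+\bar\kappa^2)>0$. Thus $F_k/G_k\xrightarrow{d}F/G$.

Write $F=cG+Z$ with $Z$ independent of $G$. Then $EZ^2=1+c^2>0$, so $E|Z/G|=E|Z|\,E|1/G|=\infty$. Hence $F/G$ is neither constant nor normal. But $(\hat\tau-\beta)/s$ is an increasing affine function of $F_k/G_k$, and it converges to $N(0,1)$. This contradicts the convergence of types theorem.

*Step 2: the case of small $\nu$.*

Let $\bar\kappa\le1/4$ and $\nu\le\nu_0\le1$. By Step 1 and (A.7),
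$$\big|\Phi(\alpha_0+\alpha_1x)-\Phi\big(x/\sqrt{q(x)}\big)\big|\le C(\nu+\kappa^4),\qquad |x|\le2.$$
The second argument of $\Phi$ lies in $[-4,4]$. For small $\bar\kappa$ and $\nu_0$, the first must lie in $[-5,5]$. The two arguments then differ by at most $C(\nu+\kappa^4)$.

On $[-2,2]$, we have $x/\sqrt{q(x)}=x+\rho\kappa x^2-\tfrac12\kappa^2x^3+O(\gamma^2)$. Since $\kappa^4\le\gamma^2$,
$$\sup_{|x|\le2}\big|\alpha_0+(\alpha_1-1)x-\rho\kappa x^2+\tfrac12\kappa^2x^3\big|\le C(\nu+\gamma^2).$$
All norms on cubic polynomials are equivalent. Hence
$$|\alpha_0|+|\alpha_1-1|+\gamma\le C_1(\nu+\gamma^2),$$
with $C_1$ absolute. Fix $\bar\kappa$ small enough that $C_1\gamma\le1/2$. The last term is then absorbed by the left side, giving $\Lambda\le2C_1\nu$.

If instead $\nu>\nu_0$, then $\Lambda\le1\le\nu/\nu_0$. ∎

### B. Proof of Theorem 2

We return to a single block.

**Lemma B.1.** Let $F=\ell'\xi+\xi'B\xi$, with $B$ symmetric and $\|\ell\|_\infty+\|B\|\le K$. Let $b$ be the diagonal of $B$, and put
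$$\mathcal V=v\|\mathsf P\{\ell+(1-2p)b\}\|^2+2v^2\sum_{i\ne j}B_{ij}^2.$$
Then $|\operatorname{sd}(F)-\mathcal V^{1/2}|\le CK$. In particular, $\operatorname{sd}(F)\le C(\|\ell\|+\|B\|_F)$.

*Proof.* The linear and quadratic parts of (A.4) have different eigenvalues, so they are uncorrelated. Let $p_{(k)}=p^k+O(1/n)$ be the probability that $k$ given units are all treated. Expanding $(T'AT)^2=(\xi'A\xi)^2$ and using the zero row sums of $A$ gives
$$\operatorname{Var}F=\frac{nv}{n-1}\|\mathsf P\tilde\ell\|^2+2\big(p_{(2)}-2p_{(3)}+p_{(4)}\big)\|A\|_F^2.$$
Both squared norms are $O(nK^2)$. So $\operatorname{Var}F=v\|\mathsf P\tilde\ell\|^2+2v^2\|A\|_F^2+O(K^2)$.

Multiplying a matrix by $\mathsf P$ on both sides changes it by a matrix of rank at most two. If the original has norm $O(K)$, the change therefore has Frobenius norm $O(K)$. It follows that $\|\zeta-b\|=O(K)$, and that $A$ is within $O(K)$ of the off-diagonal part of $B$ in Frobenius norm. The triangle inequality finishes the proof. ∎

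#### B.1. Part (a)

Constants may now depend on $v_0$. Let $\delta$ be the effect vector of $y-\tau d$, and put
$$\omega_0=vn_{10}s_Q,\qquad U=\bar Q/s_Q,\qquad Z=\xi'MD(0)/(vn_{10}).$$
Then $\operatorname{sd}(Z)\asymp\kappa_0$. The definition of $R(t)$ gives $(1+h_{\mathcal C})K_\tau\le C\varepsilon_0\omega_0$. Since $\sum_i\delta_i=0$,
$$\omega_0U=\xi'\{M\,E(y-\tau d)+(1-2p)\delta\},\qquad N_\tau=\omega_0U-\xi'H\operatorname{diag}(\delta)\xi.$$
By (3), $|EN_\tau|\le K_\tau h_{\mathcal C}$. Also $\|H\operatorname{diag}(\delta)\|_F^2\le K_\tau^2h_{\mathcal C}$.

Next,
$$N_D-vn_{10}Z=p\,\xi'M\mathbf 1_{\mathcal C}+\xi'M\operatorname{diag}(\mathbf 1_{\mathcal C})\xi.$$
This has mean $\mu=\frac{nv}{n-1}(n_{10}-h_{\mathcal C})$. By Lemma B.1, its standard deviation is $O(\sqrt{n_{10}})$. Applying that lemma to $\xi'H\operatorname{diag}(\delta)\xi$ as well, we obtain
$$\left\|\frac{N_\tau}{\omega_0}-U\right\|_2+\left\|\frac{N_D}{vn_{10}}-1-Z\right\|_2\le C\varepsilon_0.\tag{B.1}$$

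We may assume that $\nu=\varepsilon_0+\kappa_0$ is small. Then (B.1) gives
$$\mu/(vn_{10})=1+O(\nu),\qquad \kappa=O(\nu),\qquad \theta-\tau=EN_\tau/\mu=O(\nu s_Q).$$
Since $N_\theta=N_\tau-(\theta-\tau)N_D$, both $\omega/\omega_0$ and $\sigma/s_Q$ are $1+O(\nu)$. Further,
$$K_D\le1+\sqrt{n_{10}}+n_{10}\kappa_0=O(\nu\mu),\qquad K_\theta\le K_\tau+|\theta-\tau|K_D=O(\nu\omega).$$
So $\varepsilon=O(\nu)$ by (6), and Theorem 1 gives (a).

#### B.2. Part (b)

Sufficiency follows from (a). For necessity, suppose that $W=(\hat\tau-\tau)/s_Q\xrightarrow{d}N(0,1)$ while $\kappa_0$ stays bounded away from zero along a subsequence. By (B.1),
$$W=\frac{U+o_p(1)}{1+Z+o_p(1)}.$$
Since $v\ge v_0$, every standardized linear form in $\xi$ has bounded size. By Proposition A.4(a), it has a bounded fourth moment.

Suppose first that $\operatorname{sd}(Z)\to\infty$ along a further subsequence. The Paley–Zygmund inequality gives $P(|Z|\ge\operatorname{sd}(Z)/2)\ge c>0$. Then $\liminf P(|W|\le x)\ge c$ for every $x>0$, a contradiction.

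Otherwise, write $Z=\gamma U+Z^\perp$ with $Z^\perp$ uncorrelated with $U$. Along a subsequence, $\gamma\to\gamma_*$ and $(U,Z^\perp)\xrightarrow{d}(U_*,Z_*)$. Uniform integrability gives $EZ_*=0$ and $\gamma_*^2+EZ_*^2>0$.

We claim that $U_*$ is standard normal and independent of $Z_*$. Write $U=u'\xi$ and $F=t_1U+t_2Z^\perp=x'\xi$, where $u$ and $x$ each sum to zero. Then $\|u\|_\infty\to0$ and $\|x\|=O(1)$. Summing over treated–control pairs gives
$$\Gamma(U,F)=v\,u'x+\tfrac12(1-2p)\xi'(u\circ x)+UF/n,$$
which converges to $t_1$ in $L^1$. By (A.1) and Taylor's theorem,
$$E[Ue^{\mathrm iF}]=\mathrm iE[e^{\mathrm iF}\Gamma(U,F)]+O(\|u\|_\infty\operatorname{Var}F)=\mathrm it_1Ee^{\mathrm iF}+o(1).$$
The characteristic function $\varphi$ of $(U_*,Z_*)$ therefore satisfies $\partial\varphi/\partial t_1=-t_1\varphi$. So $\varphi(t_1,t_2)=e^{-t_1^2/2}\varphi(0,t_2)$, which proves the claim.

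Let $G=1+\gamma_*U_*+Z_*$. Since $W$ is tight and $U_*\ne0$ almost surely, $P(G=0)=0$. Hence $U_*/G$ is standard normal. There are two cases.

- If $\gamma_*\ne0$, then $E[|U_*/G|\mid Z_*]=\infty$ on $\{Z_*\ne-1\}$. This event has positive probability because $EZ_*=0$, a contradiction.
- If $\gamma_*=0$, then $G$ is independent of $U_*$. The second and fourth moments give $EG^{-2}=EG^{-4}=1$, so $|G|=1$. As $EG=1$, we get $Z_*=0$, which contradicts $\gamma_*^2+EZ_*^2>0$. ∎

### C. Proofs of Theorem 3 and Corollary 2

**Lemma C.1.** Under the conditions of Theorem 3, for any response $a$ with $K=K[a]$:

(a) $E\Gamma(\Omega[a])\le CK^2E\Omega[a]$.

(b) $\operatorname{sd}(N[a])\le(E\Omega[a])^{1/2}+CK$. If $\delta=0$, then $|\operatorname{sd}(N[a])-(E\Omega[a])^{1/2}|\le CK$.

(c) $E\Omega[d]\le C(\operatorname{Var}N_D+K_D^2+\mu)$.

*Proof.* Put $\ell=M\,Ea$, $B=M\operatorname{diag}(\delta)$, $r=\ell+B\xi$ and $g=\xi\circ r$. Then $\Omega=\|g\|^2$.

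For $e=\{i,j\}$, convexity gives $-\nabla_e\Omega\le-2g'\nabla_eg$, where
$$g'\nabla_eg=\eta_e'\{g\circ r+B'(g\circ\xi)\}+O\big(K(|g_i|+|g_j|)\big).$$
By exchangeability, $E\Gamma(\Omega)=\sum_e\lambda_eE(-\nabla_e\Omega)_+^2$. So (A.2) gives $E\Gamma(\Omega)\le CE(\|g\circ r\|^2+K^2\|g\|^2)$. Lemma A.1 gives $E\xi_i^2r_i^4\le CK^2E\xi_i^2r_i^2$, and (a) follows.

For the other parts, write $r_i=\ell_i+m_i\delta_i\xi_i+u_i'\xi$, where $u_i$ is row $i$ of $B$ with its diagonal entry set to zero. Put $c_i=\mathbf 1'u_i$. Then $\|u_i\|\le2K$ and $\sum_ic_i^2\le CnK^2$. Given $T_i$, the variable $u_i'\xi$ has mean $-\xi_ic_i/(n-1)$ and variance
$$\{v+O(1/n)\}\{\|u_i\|^2-c_i^2/(n-1)\}.$$
Also,
$$E\xi_i^2(\ell_i+m_i\delta_i\xi_i)^2=v\{\ell_i+(1-2p)m_i\delta_i\}^2+v^2m_i^2\delta_i^2.$$
Summing over $i$ shows that $|(E\Omega)^{1/2}-\mathcal U^{1/2}|\le CK$, where
$$\mathcal U=v\|\ell+(1-2p)m\circ\delta\|^2+v^2\sum_{i,j}M_{ij}^2\delta_j^2.$$

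Apply Lemma B.1 to $N[a]$, with matrix $(B+B')/2$. Since $\mathbf 1'\ell=0$,
$$\mathcal U-\mathcal V=\frac{v(1-2p)^2}{n}\Big(\sum_im_i\delta_i\Big)^2+v^2\Big\{\sum_im_i^2\delta_i^2-\sum_{i\ne j}M_{ij}^2\delta_i\delta_j\Big\}.$$
We have $\sum_{j\ne i}H_{ij}^2=h_i(1-h_i)$, and $h_i\le1/2$ on $\mathcal C$. Hence
$$\Big|\sum_{i\ne j}M_{ij}^2\delta_i\delta_j\Big|\le\sum_ih_i(1-h_i)w_i^2\delta_i^2\le\sum_im_i^2\delta_i^2.$$
So $\mathcal U\ge\mathcal V$, with equality if $\delta=0$. This proves (b). For $a=d$, the same displays give $\mathcal U-\mathcal V\le Cv\sum_{i\in\mathcal C}m_i\le C\mu$, which proves (c). ∎

*Proof of Theorem 3.* Constants may depend on $\alpha$, and we may assume that $\nu=\varepsilon+\kappa^2$ is small. Let $a=y-\theta d$ and $\bar\Omega=\max(E\Omega[a],\omega^2)$. Put
$$U=\frac{N_\theta}\omega,\qquad G=\frac{N_D}\mu,\qquad S=\frac{\Omega[a]}{\bar\Omega},\qquad \Xi=\frac{\sum_i\xi_i^2(Ma)_i(Md)_i}{\mu\bar\Omega^{1/2}}.$$

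Lemma C.1 gives $|1-ES|\le C\varepsilon$ and $E\Gamma(S)\le C\varepsilon^2$. Since $1\le K_D\le2\varepsilon\mu$, it also gives $E\Omega[d]\le C\nu\mu^2$. By Cauchy–Schwarz, $(E\Xi)^2\le C\nu$. Next, apply Lemma C.1(a) to both terms of
$$4\Xi=\Omega[a/\bar\Omega^{1/2}+d/\mu]-\Omega[a/\bar\Omega^{1/2}-d/\mu].$$
This gives $E\Gamma(\Xi)\le C\varepsilon^2$. By (A.1), $E\Xi^2\le C\nu$.

Let $\Xi_1$ be $\Xi$ clipped to $[-1,1]$, and let $J=\Xi_1/\max(G,1/2)$. Then $(EJ)^2\le C\nu$ and
$$|\nabla_eJ|\le2|\nabla_e\Xi|+4|\Xi_1|\,|\nabla_eG|.$$
By Lemma A.2 and Proposition A.4(a),
$$E[\Xi_1^2\Gamma(G)]\le E\Xi_1^2\,E\Gamma(G)+\operatorname{sd}(\Xi_1^2)\operatorname{sd}(\Gamma(G))\le C(\nu\kappa^2+\varepsilon^2\kappa).$$
Hence $E\Gamma(J)\le C\nu^2$.

The event $\{|\Xi|\le1,\ G\ge1/2\}$ has probability at least $1-C\nu$. On this event, put $\tilde U=N_\theta/\bar\Omega^{1/2}$. Expanding the square gives $\Omega[y-\hat\tau d]\ge\bar\Omega(S-2J\tilde U)$. So noncoverage implies
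$$\tilde U^2+2z^2J\tilde U>z^2S.$$
The left side is convex in $\tilde U$ and vanishes at zero, and $\tilde U$ lies between $0$ and $U$. The inequality therefore also holds with $U$ in place of $\tilde U$. Completing the square gives
$$|U+z^2J|>z\sqrt S\ge z-z(1-S)_+.$$
Thus, for one choice of sign,
$$\pm U+R_\pm>z\mp z^2EJ,\qquad R_\pm=\pm z^2(J-EJ)+z(1-S)_+.$$

The bounds above give $|ER_\pm|+(E\Gamma(R_\pm))^{1/2}\le C\nu$. By Proposition A.4(c), the noncoverage probability is at most
$$\Phi(-z+z^2EJ)+\Phi(-z-z^2EJ)+C\nu\le\alpha+C(EJ)^2+C\nu\le\alpha+C\nu.$$

Finally, suppose that effects are constant and $\nu\to0$. Lemma C.1(a) and (b) give $\Omega[a]/\omega^2\xrightarrow{p}1$. Moreover,
$$\big|\Omega[y-\hat\tau d]^{1/2}-\Omega[a]^{1/2}\big|\le|\hat\tau-\theta|\,\Omega[d]^{1/2}=O_p(\sigma)\,o_p(\mu)=o_p(\omega).$$
Since $G\xrightarrow{p}1$, we conclude that $\hat\sigma/\sigma\xrightarrow{p}1$. ∎

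*Proof of Corollary 2.* Let $X_i$ be row $i$ of $X$, and let $h_i^0\le1/3$ be its unweighted leverage. For $w\in[1,2]^n$, the Sherman–Morrison formula gives
$$1\le\frac1{1-h_i(w)}=1+w_iX_i\Big(\sum_{j\ne i}w_jX_j'X_j\Big)^{-1}X_i'\le1+\frac{2h_i^0}{1-h_i^0}\le2.$$
By Brouwer's theorem, the continuous map $w\mapsto(1/\{1-h_i(w)\})_i$ has a fixed point in $[1,2]^n$. At that point $m_i=1$ and $h_i=1-1/w_i\le1/2$. Equation (4) then gives $\theta=\tau$. ∎

### D. Proofs of Theorems 4 and 5

The blocked design is the case $\Pi=I$. Since $M$ annihilates the block indicators, centering the instrument does not change the estimator. Every response satisfies $a=Ea+\operatorname{diag}(\delta)\Pi\xi$. Hence
$$N[a]=\xi'\Pi'M\,Ea+\xi'\Pi'M\operatorname{diag}(\delta)\Pi\xi,\qquad EN[a]=\sum_i(\Pi\Sigma\Pi'M)_{ii}\,\delta_i.$$
When $\Pi=I$, the matrix $\Sigma$ acts on block $b$ as $n_bp_b(1-p_b)/(n_b-1)$ times $\mathsf P$, and $\mathsf PM=M$. So in both designs $EN_\theta=0$ for the stated $\theta$.

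Each $N[a]$ has size at most $K[a]\le\varepsilon\|N[a]\|_2$. Sections A.3 and A.4 therefore apply without change. ∎
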